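# A short proof of the scaling laws of synaptic memory

Claude

*Autonomous unpublished manuscript*

**A synapse built from a short chain of coupled variables can combine strong initial traces with long retention. Benna and Fusi argued, by a continuum approximation and simulations, that its memory signal decays as $1/\sqrt t$. For an ideal observer, $N$ such synapses with $O(\log N)$ variables each then retain of order $N/\log N$ independent, balanced random memories. We prove this for the finite chain itself, using only conservation and monotonicity. Every parameter may be off by a bounded factor, provided the updates do not overshoot. With a discretization rule different from theirs, the same scaling holds with three states per variable. A pointwise inequality shows that $1/\sqrt t$ is the global optimum of their log-log area criterion.**

## Introduction

A bounded synapse can record a new event only by giving up some of what it knows about old ones. For simple switches the cost is severe: $N$ highly plastic binary synapses retain only about $\log N$ memories (Amit and Fusi, 1994). A cascade of internal timescales raises this to roughly $\sqrt N$ while keeping new memories strong (Fusi et al., 2005).

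Benna and Fusi (2015, 2016) found a much better design, a chain of communicating vessels whose beakers grow, and whose tubes shrink, geometrically. Their main result, which is not stated as a formal theorem, is that the signal decays as $1/\sqrt t$ over a time exponential in the length of the chain. This gives an initial signal to noise ratio of order $\sqrt{N/\log N}$ and a lifetime of order $N/\log N$. Their derivation solves the heat equation, changes coordinates and coarse-grains. The coarse-graining error is not estimated, and the end of the chain is modeled by an added cutoff factor.

Related systems have a long history. Geometric resistor–capacitor ladders were used as half-order integrators by Oldham (1973). The closest rigorous method we know bounds the return probability of a random walk by volume and resistance, through energy and exit time estimates (Barlow et al., 2005; Barlow and Kumagai, 2006). We have not seen it carried out for this synapse.

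Here we show that neither a continuum limit nor these estimates are needed. After a single input, the liquid levels decrease along the chain, and liquid leaves the first $k$ beakers only through the $k$th tube. These two facts give the power law, its cutoff and the noise, up to constant factors. The whole proof is in Methods M.1 and M.2 and uses no outside theorem. Two separate short arguments treat discrete variables and optimality.

## The memory benchmark

We use the benchmark of Benna and Fusi. Each of $N$ independent synapses receives independent fair signs $I(t)=\pm1$, one per time step, and is in a steady state. The input at time $0$ first affects the weight $w$ at time $1$. An ideal observer measures the overlap $N^{-1}\sum_{i=1}^N w_i(t)I_i(0)$. Its mean is the signal and its standard deviation is the noise:

$$
\mathcal S(t)=\langle w(t)I(0)\rangle,\qquad
\mathcal N(t)^2=\frac{\langle w^2\rangle-\mathcal S(t)^2}{N}. \tag{1}
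$$

The signal to noise ratio is $\mathrm{SNR}=\mathcal S/\mathcal N$. The memory lifetime $t^*$ is the largest age at which $\mathrm{SNR}\ge1$.

## The synaptic chain and its scaling laws

The chain has $m\ge2$ beakers with areas $C_k$ and levels $u_k$. A tube of conductance $g_k$ joins beaker $k$ to the next one, and the last tube leads to a reservoir. The weight is $w=u_1$, and

$$
C_k\,[u_k(t+1)-u_k(t)]
=g_{k-1}(u_{k-1}-u_k)-g_k(u_k-u_{k+1})+\delta_{k1}I, \tag{2}
$$

with the right side evaluated at time $t$. Here $C_1=1$ and $g_0=0$. The reservoir has $u_{m+1}=0$ and $C_{m+1}=\infty$.

Fix $n>1$ and $\kappa\ge1$. We call the chain *tuned* if, for $1\le k\le m$,

$$
C_kn^{-k}\in[\kappa^{-1},\kappa],\qquad
g_kn^{k}\in[\kappa^{-1},\kappa],\qquad
\frac{g_k}{C_k}+\frac{g_k}{C_{k+1}}\le1. \tag{3}
$$

The last condition forbids overshoot: no tube, acting alone for one step, reverses the order of its two levels. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $n$ and $\kappa$.

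The chain of Benna and Fusi has $C_k=n^{k-1}$ and $g_k=\alpha n^{-k}$, with $\alpha$ small enough that the update matrix has no negative eigenvalue. That requirement says $\sum g_k(u_k-u_{k+1})^2\le\sum C_ku_k^2$ for all $u$. Taking $u_k=1/C_k$, $u_{k+1}=-1/C_{k+1}$ and all other entries zero gives the no-overshoot condition. So their chain is tuned, with $\kappa$ depending only on $n$ and $\alpha$.

**Theorem 1 (main result).** *Consider a tuned chain in the benchmark above, and put $T=n^{2m}$. There are $a,b>0$, depending only on $n$ and $\kappa$, such that for every age $t\ge1$*

$$
\frac{e^{-bt/T}}{\sqrt t}\lesssim\mathcal S(t)\lesssim\frac{e^{-at/T}}{\sqrt t},
\qquad
\mathcal N(t)^2\asymp\frac mN,
\qquad
\langle u_k^2\rangle\lesssim m-k+1. \tag{4}
$$

*In particular, if $N$ is large and $m=\lceil\frac12\log_nN\rceil$, then*

$$
\mathrm{SNR}(t)\asymp\sqrt{\frac{N}{t\log N}}\quad(1\le t\le N),
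\qquad
t^*\asymp\frac N{\log N}. \tag{5}
$$

To see why, pour one unit of liquid into the first beaker. Since the levels slope downward, the first $k$ beakers drain no faster than a single beaker with their combined area. They keep a fixed fraction of the liquid for $n^{2k}$ steps, and during that time the first level is at least of order $n^{-k}$. This is the lower bound $1/\sqrt t$. Conversely, a high first level drives flow through the tubes, and no tube can carry more than one unit in total. This gives the upper bound.

## Discrete variables

Benna and Fusi also propose that $O(\sqrt{\log N})$ levels per variable suffice, on the basis of variance estimates and simulations with stochastic rounding. A different, deterministic rule needs only three levels and can be analyzed by counting.

Store the level differences $d_k=u_k-u_{k+1}$ in $m$ registers with values in $\{-1,0,1\}$. Add each input to $d_1$. Whenever $d_k$ reaches $\pm2$, reset it to $0$ and add $\pm1$ to $d_{k+1}$ within the same time step. A carry out of register $m$ is discarded. The weight is still $w=u_1=d_1+\dots+d_m$.

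This is again a system of vessels, with areas $1,1,2,4,\dots$. A positive carry out of register $k<m$ lowers the first $k$ levels by one and raises the next by one, which conserves liquid.

**Theorem 2.** *This synapse has a steady state in which the $d_k$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. In that state $\langle w^2\rangle=m/2$, and*

$$
\frac1{12\sqrt t}\le\mathcal S(t)\le\frac7{\sqrt t}\qquad(1\le t\le4^m/8). \tag{6}
$$

*Hence (5) holds for large $N$ and $m=\lceil\log_4(8N)\rceil$. The lower bounds in (5) also hold for the binary weight $\operatorname{sign}(u_1)$, with $\operatorname{sign}(0)=1$.*

The proof (Methods M.3) identifies the signal with the probability that an input has not yet been discarded. The whole synapse has $3^m=O(N^{0.8})$ states.

## Robustness and generalizations

Robustness is part of Theorem 1. The areas and conductances may each be changed by a bounded factor, as long as there is no overshoot, and only the constants are affected.

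The theorem also covers the branched networks that Benna and Fusi observed to be equivalent to a chain. Split each beaker $k\ge2$ into parts. Suppose that a part with area $pC_k$ has tubes of total conductance $pg_{k-1}$ to the previous stage and $pg_k$ to the next. The factor $p$ cancels from its equation, so giving every part the level $u_k$ solves the network. The weight is therefore unchanged.

## Discussion

### Optimality of the decay

For a linear synapse $w(t)=\sum_{s\ge1}r(s)I(t-s)$, Benna and Fusi replace the noise sum by an integral. The squared SNR becomes $y(t)=Nr(t)^2/\int r^2$, and a kernel is scored by the area under the log-log plot of its SNR. They find the stationary point of this score. Maximizing their Lagrangian pointwise shows that it is the global maximum, and also removes the need to fix a horizon (Methods M.4).

**Theorem 3.** *Let $r$ range over nonnegative, nonzero, square-integrable kernels, identified up to null sets.*

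*(i) For kernels on a fixed interval $[1,H]$, the area $\frac12\int_1^H\log y\,\frac{dt}t$ is maximal exactly when $r\propto t^{-1/2}$.*

*(ii) For kernels on $[1,\infty)$, the area above threshold, $\frac12\int_1^\infty\max(\log y,0)\,\frac{dt}t$, is maximal exactly when $r\propto t^{-1/2}$ on $[1,H]$ and $r=0$ afterwards, where $eH\log H=N$.*

### Relation to earlier ideas

The chain, the benchmark, the scaling laws and the area criterion are due to Benna and Fusi. The preservation of a decreasing profile is the standard monotonicity of birth-and-death chains (Keilson and Kester, 1977). Our bounds use the same quantities, volume and resistance, as Barlow et al. (2005). The simplification is that on a chain read out at one end, monotonicity lets us extract both bounds from the conservation law.

The discrete rule is a counter with signed digits (Avizienis, 1961). Merging equal groups and cancelling opposite ones is a known way to find a majority (Saks and Werman, 1991), and the carries are the embedded random walks of Knight (1962). A single register resembles the synaptic filter of Elliott and Lagogiannis (2012). Wang et al. (2026) obtain $1/\sqrt t$ recall from logarithmically many bits by storing majorities on several timescales. Their readout may depend on the age being queried, whereas in Theorem 2 one weight serves all ages.

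### Limitations

All results concern an ideal observer and independent, balanced inputs. Theorem 2 shows that bounded discrete variables can attain the scaling laws. It does not establish those laws for the particular scheme that Benna and Fusi simulated, in which each level is rounded independently and clipped, and we make no claim about that scheme.

## Methods

### M.1 Decay of a single modification

Let $h_k(t)$ solve (2) from $h(1)=(1,0,\dots,0)$ with no further input. Define

$$
r=h_1,\qquad d_k=h_k-h_{k+1},\qquad V_k=\sum_{j\le k}C_j,\qquad Q_k=\sum_{j\le k}C_jh_j .
$$

Thus $V_k\asymp n^k$ is the area of the first $k$ beakers, and $Q_k$ is the liquid they hold. Initially $Q_k(1)=1$.

**Monotonicity.** Dividing (2) by $C_k$ and subtracting consecutive equations gives

$$
d_k(t+1)=\Big(1-\frac{g_k}{C_k}-\frac{g_k}{C_{k+1}}\Big)d_k(t)
+\frac{g_{k-1}}{C_k}d_{k-1}(t)+\frac{g_{k+1}}{C_{k+1}}d_{k+1}(t),
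$$

where the terms in $d_0$ and $d_{m+1}$ are absent. The coefficients are nonnegative by (3), so $d_k\ge0$ at all times. Hence $h_1\ge\dots\ge h_m\ge0$, and

$$
0\le V_kd_k\le V_kh_k\le Q_k\le V_k\,r. \tag{7}
$$

**Conservation.** Adding the first $k$ equations (2) gives

$$
Q_k(t+1)=Q_k(t)-g_kd_k(t). \tag{8}
$$

So every $Q_k$ is nonincreasing in time, including $Q_1=r$. Now divide (8) by $g_k$ and sum over $k$. Since $\sum_kd_k=r$,

$$
r(t)=F(t)-F(t+1),\qquad\text{where }F=\sum_{k=1}^m\frac{Q_k}{g_k}. \tag{9}
$$

**Lower bound.** By (7) and (8), $Q_k$ loses at most a fraction $g_k/V_k$ per step. Therefore

$$
V_k\,r(t)\ge Q_k(t)\ge(1-g_k/V_k)^{t-1}. \tag{10}
$$

We have $g_k/V_k\asymp n^{-2k}$. For $k\ge2$ this ratio is also at most $C_k/(C_{k-1}+C_k)$, which is bounded away from $1$. So there is a constant $b$ with

$$
r(t)\gtrsim n^{-k}\exp(-b\,t\,n^{-2k})\qquad(2\le k\le m).
$$

If $t\le T$, take the least $k\ge2$ with $n^{2k}\ge t$. If $t>T$, take $k=m$. In both cases $r(t)\gtrsim t^{-1/2}e^{-bt/T}$.

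**Upper bound.** By (10), $1-Q_k(t+1)\le\min(1,\,tg_k/V_k)$. Since $r$ is nonincreasing, (9) gives

$$
t\,r(t)\le F(1)-F(t+1)
\le\sum_k\min\Big(\frac1{g_k},\frac t{V_k}\Big)
\lesssim\sum_k\min(n^k,\,tn^{-k})\lesssim\sqrt t .
$$

The last sum consists of two geometric series that meet at $n^k\approx\sqrt t$. This proves the upper bound on $r$ for $t\le T$.

**Cutoff.** Put $\tau=\sum_kV_k/g_k\asymp T$. By (7), $F\le\tau r$, so (9) gives $F(t+1)\le e^{-1/\tau}F(t)$. Also $F(1)=\sum_k1/g_k\asymp\sqrt T$. Summing (9) from $\lceil t/2\rceil$ to $t$ gives

$$
\tfrac t2\,r(t)\le F(\lceil t/2\rceil)\lesssim\sqrt T\,e^{-t/(2\tau)} .
$$

For $t>T$ we may replace $\sqrt T$ by $\sqrt t$. Thus $r(t)\lesssim t^{-1/2}e^{-at/T}$ for all $t\ge1$, for a suitable constant $a$.

### M.2 Noise and memory lifetime

The vectors $h(1),\dots,h(m)$ form a triangular basis, so the decay just proved shows that every initial condition is forgotten. By linearity, the steady state is $u_k(t)=\sum_{s\ge1}h_k(s)I(t-s)$. Because the inputs are independent fair signs, (1) becomes

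$$
\mathcal S(t)=r(t),\qquad N\,\mathcal N(t)^2=\sum_{s\ne t}r(s)^2 .
$$

The last sum lies between $\sum_{s\ge2}r(s)^2$ and $1+\sum_{s\ge2}r(s)^2$. By M.1, the ages $2\le s\le2T$ contribute $\asymp\sum_{2\le s\le2T}1/s\asymp m$, and older ages contribute $O(1)$. Hence $\mathcal N^2\asymp m/N$.

Similarly $\langle u_k^2\rangle=\sum_sh_k(s)^2$, and $h_k\le\min(1/V_k,\,r)$ by (7). Ages up to $n^{2k}$ contribute $O(1)$. Older ages contribute $\lesssim1+\log(T/n^{2k})\lesssim m-k+1$. This proves (4).

It follows that $\mathrm{SNR}(t)\lesssim\sqrt{N/(mt)}$ at all ages, with a matching lower bound for $t\le T$. The choice $m=\lceil\frac12\log_nN\rceil$ gives $T\ge N$ and $m\asymp\log N$. This proves (5) and completes Theorem 1. ∎

### M.3 The three-state synapse

**Steady state.** We show by induction on $m$ that a fair input preserves the stated law. With probability $\frac12$ the first register is empty. It then acquires a fair sign, and the others are untouched. Otherwise it becomes empty, and the others receive either nothing or a fair sign, independently of their state. By induction their law is preserved in each case. In this steady state $\langle w^2\rangle=m/2$.

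**Signal equals survival probability.** Regard each input, and each initially nonzero register, as a *packet* with a sign. A packet arriving at an empty register stays there. At an occupied register it *meets* the occupant. If their signs differ, both are discarded. If they agree, they merge and move on. A packet in register $k$ thus contains at most $2^{k-1}$ inputs.

Condition on the *record*: which registers were initially occupied, and which meetings so far ended in agreement. The record determines the members of every packet. The members of a surviving packet have met only one another, so reversing all their signs leaves the record unchanged. Given the record, the signs of the surviving packets are therefore independent and fair, and independent of all discarded inputs.

This has two consequences. First, each meeting ends in agreement with conditional probability $\frac12$. Second, the conditional mean of $w(t)I(0)$ is $1$ if input $0$ is still stored, and $0$ otherwise. Hence

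$$
\mathcal S(t)=p(t):=\Pr(\text{input $0$ is still stored at time }t),
$$

which is nonincreasing in $t$.

**Waiting times.** When a packet settles in register $k$, all earlier registers are empty. Carries among those registers preserve $\sum_{j<k}2^{j-1}d_j$. So the next packet arrives exactly when the sum of the subsequent inputs first reaches $\pm2^{k-1}$. This happens eventually with probability one, and it follows that an input reaches register $k$ with probability $2^{-(k-1)}$.

Kolmogorov's inequality says that a sum of independent fair signs reaches $\pm L$ within $t$ steps with probability at most $t/L^2$. A packet that has settled in register $k$ therefore stays for $t$ further steps with probability at least $1-t/4^{k-1}$.

**Survival.** Arrivals at register $k$ do not depend on its initial occupancy, which is a fair coin, and each arrival switches that occupancy. So input $0$ reaches register $k$ and finds it empty with probability $2^{-k}$. This gives the left inequality in

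$$
2^{-k}\Big(1-\frac t{4^{k-1}}\Big)\le p(t)\le\frac{2^k}t+2^{-k}\qquad(1\le k\le m).
$$

For the right inequality, note that $t\,p(t)\le\sum_{s=1}^tp(s)$. By stationarity, this sum is the expected number of the last $t$ inputs that are still stored. Fewer than $2^k$ fit in the first $k$ registers, and each passes beyond them with probability at most $2^{-k}$.

Choosing $k$ with $8t\le4^k<32t$ gives (6). Together with (1) and the monotonicity of $p$, this gives (5).

**Binary weight.** Given the record, $u_1$ is a sum $Z$ of $K\le m$ independent fair signs. If input $0$ has been discarded, it is independent of $Z$. If it is stored, symmetry among the packets gives

$$
\langle I(0)\operatorname{sign}Z\rangle=\frac{\langle|Z|\rangle}K
\ge\frac{\langle Z^2\rangle^{3/2}}{K\langle Z^4\rangle^{1/2}}\ge\frac1{\sqrt{3K}},
$$

by Hölder's inequality and $\langle Z^4\rangle\le3K^2$. The noise is at most $1/\sqrt N$, so $\mathrm{SNR}(t)\ge p(t)\sqrt{N/(3m)}$. This completes Theorem 2. ∎

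### M.4 Optimal decays

Every kernel has $\int y\,dt=N$. For any $B>0$, subtracting $\int(y/B)\,dt$ from twice the area therefore leaves the maximizers unchanged.

In case (i) the integrand becomes

$$
\frac{\log y}t-\frac yB .
$$

For each $t$ this is strictly concave in $y$. Its unique maximum is at $y=B/t$, where its value is $t^{-1}\log\frac B{et}$. With $B=N/\log H$, the function $y=B/t$ has integral $N$, so it is the unique maximizer.

In case (ii) the integrand is the larger of the same expression and $-y/B$. Take $B=eH$. The pointwise maximum is then at $y=B/t$ for $t<H$ and at $y=0$ for $t>H$. This function has integral $eH\log H=N$, so it is again the unique maximizer. This proves Theorem 3. ∎
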